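# MIDAS: THE TIGHT TRADE-OFF BETWEEN LABEL PRIVACY AND FEATURE DISCLOSURE FOR VERTICAL FEDERATED HYPERGRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated bilevel optimization, a server holds the labels, passive parties hold the features, and both sides want to reveal little. How much must be revealed to compute a hypergradient? We answer this question for tuning one ridge penalty per party. Suppose that there are $n$ samples, the labels are $\epsilon$-differentially private, and the passive parties disclose $R$ bits per sample. For small $\epsilon$ and $\log^2 n\lesssim R\le\epsilon^2\sqrt n$, we prove that the minimax root-mean-square error is
$$\Theta\Big(\frac1{n\epsilon\sqrt R}\Big).$$
The upper bound is attained by MIDpoint Adjustment at the Server (MIDAS). It is independent of the feature dimension and uses no cryptography. It improves on the error $1/(\epsilon\sqrt n)$ of label perturbation, and polylogarithmically many bits per sample already give the accuracy of a trusted curator. The lower bound allows any number of rounds. It shows that disclosure must grow polynomially in the inverse error, whereas polylogarithmic growth suffices if either the label privacy or the lower-level problem is removed.

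## 1 INTRODUCTION

Vertical federated learning (VFL) lets organizations that hold different attributes of the same samples train a joint model. The BAMBI paper (Anonymous) brought bilevel optimization into this setting, with per-party regularization tuning as one of its two applications. Its authors observe that the hypergradient involves cross-party Hessian blocks, and argue that forming these blocks exposes features. They therefore use a zeroth-order Jacobian estimator, and they protect labels with the Laplace perturbation of Yang et al. (2022). This leaves a basic question: *does the hypergradient itself force feature disclosure, whatever estimator is used, and how much?*

Existing results do not settle this question. Differentially private (DP) bilevel methods assume a curator who sees all the data (Kornowski, 2024; Lowy & Liu, 2025). For fixed upper-level dimension, Lowy & Liu obtain excess empirical risk $\widetilde O(1/(n\epsilon))$. In VFL, a curator can be emulated by secure computation (Jin et al., 2026). Without cryptography, evaluating the hypergradient at perturbed labels gives error of order $1/(\epsilon\sqrt n)$. When *both* sides require DP, a $1/\sqrt n$ barrier is known for inner products (McGregor et al., 2010; Haitner et al., 2022), and for regression under sample-splitting protocols (Auddy et al., 2026). The communication cost of estimating correlations is also understood (Hadar et al., 2019; Sahasranand & Tyagi, 2021). A hypergradient, however, is a nonlinear function of a correlation vector whose dimension may far exceed $R$.

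In this paper, we determine its cost. MIDAS gives the passive parties two rough private estimates of that vector. The server then uses its true labels to cancel their first-order errors and the second-order bias. One-step corrections are familiar in local DP (Duchi & Ruan, 2018; Butucea et al., 2020; Ghazi et al., 2024), where the error remains at least of order $1/(\epsilon\sqrt n)$. Our rough estimates combine the head–tail split of Hutch++ (Meyer et al., 2021) with the Kashin quantizer of Chen et al. (2020). Our lower bound builds on the argument of Hadar et al. (2019) and on the conditioning used in direct-sum theorems (Barak et al., 2010). The contributions are as follows.

- We propose MIDAS, whose error is $O(1/(n\epsilon\sqrt R))$ in every feature dimension.
- We prove a matching lower bound for all interactive protocols. It holds even if disclosure is measured by mutual information.
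- We show that the penalties can be tuned to global excess validation loss $\widetilde O(1/(n\epsilon))$, the trusted-curator rate, with polylogarithmically many bits per sample.

**Notations.** We write $[l]=\{1,\dots,l\}$, and $\|\cdot\|$ is the Euclidean or operator norm. Bars mark validation quantities. $\mathrm{Lap}(s)$ is a fresh Laplace variable of scale $s$. Information is measured in nats. Constants $C,c>0$ may change between lines and depend only on the loss and the number of parties.

## 2 PROBLEM FORMULATION

There are $n\ge2$ training samples $(a_i,b_i)$ and $n$ validation samples $(\bar a_i,\bar b_i)$. The server holds the labels, which lie in $\{\pm1\}$. Passive party $m\in[l]$ holds a block of $d_m$ feature coordinates, and $P_m$ is the projection onto that block. For $x\in[1,2]^l$, we consider the hyperparameter problem of the BAMBI paper with ridge penalties:
$$
\begin{aligned}
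F(x)&=\frac1n\sum_i\mathcal L(\langle\bar a_i,y^*(x)\rangle,\bar b_i)&&\text{(upper level)},\\
y^*(x)&=\arg\min_y\ \frac1n\sum_i\mathcal L(\langle a_i,y\rangle,b_i)+\frac12\sum_mx_m\|P_my\|^2&&\text{(lower level)}.
\end{aligned}\tag{1}
$$

**Assumption 1.** All feature vectors have norm at most one. The loss is $\mathcal L(h,b)=\psi(h)-bh$, where $\psi$ is real analytic, $\psi'(0)=0$ and $0\le\psi''\le1$.

This assumption holds throughout. It covers the squared loss, $\psi(h)=(h^2+1)/2$, and the logistic loss, $\psi(h)=\log(2\cosh h)$.

A protocol may use public and private coins and any finite number of rounds. Its transcript $\Pi$ consists of all messages and public coins. For $0<\epsilon\le1$, we call it an **$(\epsilon,R)$-protocol** if the following hold.

1. *Label privacy.* For any fixed features, changing one label changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.
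2. *Feature disclosure.* The passive parties send at most $nR$ bits in total, with each message length determined by the preceding transcript.

At the end, the server outputs an estimate $\widehat\nabla F(x)$. Its publication is treated in Section 3.2. We denote by $\mathcal E(\epsilon,R)$ the minimax value of $\mathbb E\|\widehat\nabla F(x)-\nabla F(x)\|^2$ over protocols and datasets, maximized over the block dimensions.

## 3 PROPOSED ALGORITHMS

### 3.1 Hypergradient Estimation with a Midpoint Adjustment

**Dependence of the Hypergradient on the Labels:** Define
$$\mu=\frac1n\sum_ib_ia_i,\qquad\Psi(y)=\frac1n\sum_i\psi(\langle a_i,y\rangle),\qquad\Lambda=\sum_mx_mP_m,$$
and define $\bar\mu,\bar\Psi$ likewise. The labels enter (1) only through $\nu=(\mu,\bar\mu)$. Indeed, $y=y^*(x)$ solves $\nabla\Psi(y)+\Lambda y=\mu$. Put
$$H=\nabla^2\Psi(y)+\Lambda,\qquad w=H^{-1}(\nabla\bar\Psi(y)-\bar\mu),\qquad J_m=-H^{-1}P_my.$$
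Here $J_m=\partial y^*/\partial x_m$ is a column of the Jacobian, and
$$F(x)=\Phi_0(\nu):=\bar\Psi(y)-\langle\bar\mu,y\rangle,\qquad\partial_mF(x)=\Phi_m(\nu):=-\langle P_my,w\rangle.\tag{2}$$
These formulas define $\Phi_0,\dots,\Phi_l$ at every argument, using no labels. Differentiation gives $\nabla\Phi_0=(w,-y)$ and, for $m\in[l]$,
$$\nabla\Phi_m=\Big(H^{-1}\big(\nabla^2\bar\Psi(y)J_m-P_mw-\nabla^3\Psi(y)[w,J_m]\big),\ -J_m\Big).\tag{3}$$

**The Midpoint Estimator:** Suppose that the passive parties hold two independent estimates $\nu_1,\nu_2$ of $\nu$, which we call pilots. We use
$$\widehat\Phi_m=\Phi_m(\nu_1)+\Big\langle\nabla\Phi_m\Big(\frac{\nu_1+\nu_2}2\Big),\ \nu-\nu_1\Big\rangle.\tag{4}$$
Nobody knows $\nu$, but it occurs linearly in (4). For any vector $v$ held by the passive parties, the server can compute $\langle v,\mu\rangle=\frac1n\sum_ib_i\langle a_i,v\rangle$ from one number per sample and party.

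**The Pilot:** Label noise is most harmful along directions of large feature variance. We therefore quantize the features in those directions and use noisy labels only in the others. We need Kashin's theorem in the following form (Lyubarskii & Vershynin, 2010). There is an absolute constant $K_0$ such that, for every $k$, there exist $u_1,\dots,u_{2k}\in\mathbb R^k$ with $\sum_ju_ju_j^\top=I$ for which every vector of norm at most one equals $\frac{K_0}{\sqrt k}\sum_j\alpha_ju_j$ with all $|\alpha_j|\le1$.

---
**Algorithm 1** Pilot for one party and one dataset

**Input:** local feature vectors $c_1,\dots,c_n$, labels $b_1,\dots,b_n$, and an integer $Q\ge1$. Set $k=\lceil Q/\epsilon^2\rceil$ and $\epsilon'=\epsilon/(4l)$. Pad the features with zeros to dimension at least $k$.

1. The party forms $U$ from $k$ leading orthonormal eigenvectors of $\frac1n\sum_ic_ic_i^\top$. It writes $U^\top c_i=\frac{K_0}{\sqrt k}\sum_j\alpha_{ij}u_j$ and $c_i^\perp=c_i-UU^\top c_i$.
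2. For $i\in[n]$ and $t\in[Q]$, independently draw a public uniform index $j_{it}\in[2k]$. The party sends a random sign $s_{it}$ with mean $\alpha_{i,j_{it}}$.
3. The server returns $N_j=\sum_{(i,t):j_{it}=j}b_is_{it}+\mathrm{Lap}(2Q/\epsilon')$ for each $j$, and $\tilde b_i=b_i+\mathrm{Lap}(2/\epsilon')$ for each $i$.
4. The party stores $\frac{2K_0\sqrt k}{nQ}\sum_jN_jUu_j+\frac1n\sum_i\tilde b_ic_i^\perp$.

---
**Algorithm 2** MIDAS

1. Run Algorithm 1 twice, independently, for each party and each of the two datasets. Concatenating the blocks gives $\hat\nu_1$ and $\hat\nu_2$.
2. Project each block onto the ball of radius two, obtaining $\nu_1$ and $\nu_2$.
3. Evaluate (4) at the server, using the exchanges in Appendix A.3.
4. Output $\widehat\nabla F(x)=(\widehat\Phi_1,\dots,\widehat\Phi_l)$ and $\widehat F(x)=\widehat\Phi_0$.

---

### 3.2 MIDAS-Tune Algorithm

The pilots do not depend on $x$, so they can be reused at no privacy cost. Moreover, given the transcript, (4) is affine in the labels with coefficients $O(1/n)$. The server can therefore apply central DP mechanisms to it.

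MIDAS-Tune builds the pilots with budget $\epsilon/2$ and $Q=1$. It evaluates $\widehat F$ on a tensor Chebyshev grid with $\lceil C\log n\rceil$ nodes per axis, and the server interpolates these values. The server then publishes a point $\hat x$ from a uniform grid of mesh $1/n$, chosen by the exponential mechanism with budget $\epsilon/2$ to minimize the interpolant.

## 4 THEORETICAL ANALYSIS

This section states the results and outlines the arguments. Complete proofs are in the appendices.

### 4.1 Error Analysis of MIDAS

**Proof Sketch:** Write $e_s=\hat\nu_s-\nu$. In the Taylor expansion of (4), the first-order terms cancel, and so does the term quadratic in $e_1$. The leading error is $-\frac12e_1^\top\nabla^2\Phi_m(\nu)e_2$. Its variance is controlled by the trace of the pilot covariance times its operator norm. Two lemmas provide the required bounds.

**Lemma 1.** *On the set where every block of the argument has norm at most two, $\Phi_0,\dots,\Phi_l$ and their first three derivatives have operator norm at most $C$.*

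**Lemma 2.** *If $1\le Q\le\epsilon^2\sqrt n$, then $e_1,e_2$ are independent and centered, with*
$$\mathrm{Cov}(e_s)\preceq\frac C{nQ}I,\qquad\mathbb E\|e_s\|^6\le\frac C{(n\epsilon^2)^3}.$$

**Theorem 1.** *If $1\le Q\le\epsilon^2\sqrt n$, then for every dataset and every $x\in[1,2]^l$, MIDAS satisfies*
$$\mathbb E|\widehat F(x)-F(x)|^2+\mathbb E\|\widehat\nabla F(x)-\nabla F(x)\|^2\le\frac C{n^2\epsilon^2Q}.$$

### 4.2 Communication and Label Privacy Analysis

**Theorem 2.** *MIDAS is an $(\epsilon,\,4lQ+C\log^2n)$-protocol. If $n\ge16\epsilon^{-4}$, the following also hold, with the published result included in the transcript.*

*(i) An $(\epsilon,C\log^2n)$-protocol publishes $\nabla F(x)$ with root-mean-square error at most $C/(n\epsilon)$.*

*(ii) MIDAS-Tune is an $(\epsilon,C\log^{l+2}n)$-protocol, and*
$$\mathbb EF(\hat x)-\min_{[1,2]^l}F\le\frac{C\log^Cn}{n\epsilon}.$$

Privacy holds even if all passive parties collude. Part (ii) does not require $F$ to be convex.

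### 4.3 Lower Bound for All Protocols

**Proof Sketch:** We hide independent sign vectors $V,\bar V$ of length $k\approx R/\epsilon^2$ in the training and validation sets. After rescaling, the Jacobian is close to $V$ and $\bar\mu$ is close to $\bar V$, so the hypergradient contains their inner product. Neither side can learn much about either vector. This alone is not enough, because an inner product can be known when its factors are not. We therefore condition on the transcript, the *training labels* and the *validation features*. The two vectors then become independent, and both remain nearly uniform.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $1\le R\le n\epsilon^4$ and $d_1\ge\lceil R/\epsilon^2\rceil$. For every $x\in[1,2]^l$ and every $(\epsilon,R)$-protocol, some dataset satisfies*
$$\mathbb E\|\widehat\nabla F(x)-\nabla F(x)\|^2\ge\frac c{n^2\epsilon^2R}.$$
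*This remains true if the limit on bits is replaced by the weaker requirement that $I(\text{features};\Pi)\le nR$ for all fixed labels and all feature distributions.*

Taking $Q=\lfloor R/(8l)\rfloor$ in Theorems 1 and 2 gives the main result.

**Corollary 1.** *For $\epsilon\le\epsilon_0$ and $C\log^2n\le R\le\epsilon^2\sqrt n$,*
$$\mathcal E(\epsilon,R)=\Theta\Big(\frac1{n^2\epsilon^2R}\Big).$$

**Remark 1.** In this range, error $\alpha$ costs $\Theta((n\epsilon\alpha)^{-2})$ bits per sample. This polynomial cost needs both label privacy and the lower-level problem. Without label privacy, the server can send its labels, and the exchanges of Appendix A.3 reach error $\alpha$ with $O(\log^2(1/\alpha))$ bits per sample. For a fixed model $y$ and direction $v$, the single-level derivative $\frac1n\sum_i(\psi'(\langle a_i,y\rangle)-b_i)\langle a_i,v\rangle$ needs only $O(\log(1/\alpha))$ bits per sample, and the server sends nothing.

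## 5 CONCLUSION AND DISCUSSION

We determined how label privacy and feature disclosure jointly limit the accuracy of a vertical federated hypergradient. Very little disclosure gives the accuracy of a trusted curator, but each further halving of the error requires about four times as much.

The results have several limitations. They concern the empirical objective, a fixed number of parties, and penalties bounded away from zero. The feature guarantee limits total disclosure and is not feature DP. The lower bound requires small $\epsilon$ and does not apply to computational privacy. For $\epsilon^2\sqrt n<R\le n\epsilon^4$, we do not prove a matching upper bound.

## REFERENCES

Anonymous. BAMBI: Vertical federated bilevel optimization with privacy-preserving and computation efficiency. Manuscript.

A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

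B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *STOC*, 2010.

C. Butucea, A. Rohde, and L. Steinberger. Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional. arXiv:2003.04773, 2020.

W.-N. Chen, P. Kairouz, and A. Özgür. Breaking the communication-privacy-accuracy trilemma. *NeurIPS*, 2020.

J. Duchi and F. Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. arXiv:1806.05756, 2018.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305, 2024.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. *STOC*, 2022.

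S. Jin, S. R. Rachuri, Y. Wang, A. Nascimento, and Y. Cai. Secure and privacy-preserving vertical federated learning. arXiv:2604.13474, 2026.

G. Kornowski. Differentially private bilevel optimization. arXiv:2409.19800, 2024.

A. Lowy and D. Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. *NeurIPS*, 2025.

Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

R. Meyer, C. Musco, C. Musco, and D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. *IEEE Trans. Inf. Theory*, 2021.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

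X. Yang, J. Sun, Y. Yao, J. Xie, and C. Wang. Differentially private label protection in split learning. arXiv:2203.02073, 2022.

## A COMPLETE PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Lemma 1

We have $I\preceq H\preceq3I$ and $\nabla\Psi(0)=0$. Hence $\|y\|\le\|\mu\|\le2\sqrt l$ on the stated set. The $j$-th derivatives of $\Psi$ and $\bar\Psi$ at $y$ have operator norm at most $\sup_{|h|\le2\sqrt l}|\psi^{(j)}(h)|$.

Differentiate (2) repeatedly, using $dy=H^{-1}d\mu$ and $d(H^{-1})=-H^{-1}\nabla^3\Psi(y)[dy]H^{-1}$. Each derivative of order at most three is a fixed finite sum of compositions of $H^{-1}$, $P_m$, $y$, $\bar\mu$ and derivatives of $\Psi,\bar\Psi$ of order at most five. All of these are bounded independently of the dimension. ∎

### A.2 Proof of Lemma 2

The runs of Algorithm 1 are independent, so it suffices to treat one block. Since $\mathbb E[s_{it}u_{j_{it}}]=U^\top c_i/(2K_0\sqrt k)$, the stored vector has mean $\frac1n\sum_ib_ic_i$. Its error has three independent centered parts. We use $k\le2Q/\epsilon^2$ and $Q^2\le n\epsilon^4$.

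- *Quantization.* Since $\mathbb E[u_{j_{it}}u_{j_{it}}^\top]=I/(2k)$, the covariance is at most $\frac{2K_0^2}{nQ}UU^\top$.
- *Noise in the counts.* The covariance is $\frac{32K_0^2k}{n^2\epsilon'^2}UU^\top\preceq\frac C{nQ}UU^\top$.
- *Noise in the labels.* The covariance is $\frac8{n\epsilon'^2}\Sigma^\perp$, where $\Sigma^\perp=\frac1n\sum_ic_i^\perp c_i^{\perp\top}$. The full second-moment matrix has trace at most one, so $\operatorname{tr}\Sigma^\perp\le1$ and $\|\Sigma^\perp\|\le1/k\le\epsilon^2/Q$.

This proves the covariance bound.

For independent centered Euclidean vectors $X_r$, symmetrization and the Kahane–Khintchine inequality give
$$\Big(\mathbb E\Big\|\sum_rX_r\Big\|^6\Big)^{1/3}\le C\sum_r(\mathbb E\|X_r\|^6)^{1/3}.$$
The first part has $nQ$ summands, each of norm at most $C\sqrt k/(nQ)$. It contributes at most $Ck/(nQ)\le C/(n\epsilon^2)$ to the right side. In the other two parts, each summand is a fixed vector times a Laplace variable. Each part thus contributes a constant times the trace of its covariance, which is again at most $C/(n\epsilon^2)$. ∎

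### A.3 Implementation of Step 3

Each party stores its own block of every vector. In one *exchange*, party $m$ sends $\langle P_ma_i,v\rangle$ for all $i$ and a bounded number of vectors $v$, rounded to multiples of $n^{-3}$. The server adds these shares, computes scalars $t_i$ from them, and returns the scalars. Each party then forms its block of $\frac1n\sum_it_ia_i$. One exchange evaluates $\nabla\Psi(y)$, $\nabla^2\Psi(y)v$ or $\nabla^3\Psi(y)[v,v']$, and similarly for $\bar\Psi$. No label is used.

By (2) and (3), evaluating (4) requires a bounded number of lower-level solves and linear solves with $H$. Gradient descent with step $1/3$ contracts by a factor $2/3$ for each of them. Thus $O(\log n)$ exchanges give error $O(n^{-3})$, including accumulated rounding. The inputs of each solve are Lipschitz functions of the earlier outputs, so the total error is $O(n^{-3})$.

Finally, the parties send their rounded shares of the inner products in (2) and (4). The server assembles (4) and sends nothing back. All numbers sent by the parties are bounded by $C$ and take $O(\log n)$ bits. Step 3 therefore costs $O(\log^2n)$ bits per sample.

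### A.4 Proof of Theorem 1

Fix $m\in\{0,\dots,l\}$, and put $G=\nabla\Phi_m(\nu)$, $M=\nabla^2\Phi_m(\nu)$ and $\Delta=\|e_1\|+\|e_2\|$. Every block of $\nu$ has norm at most one. If $\Delta\le1$, the projections are therefore inactive, and Lemma 1 gives
$$
\begin{aligned}
\Phi_m(\nu_1)&=\Phi_m(\nu)+\langle G,e_1\rangle+\tfrac12e_1^\top Me_1+O(\Delta^3),\\
\nabla\Phi_m\big(\tfrac{\nu_1+\nu_2}2\big)&=G+\tfrac12M(e_1+e_2)+O(\Delta^2).
\end{aligned}
$$
Substitution into (4) yields
$$\big|\widehat\Phi_m-\Phi_m(\nu)+\tfrac12e_1^\top Me_2\big|\le C\Delta^3.$$
This also holds when $\Delta>1$, because $\widehat\Phi_m$ and $\Phi_m(\nu)$ are bounded and $|e_1^\top Me_2|\le C\Delta^2$. By independence and Lemma 2,
$$\mathbb E(e_1^\top Me_2)^2\le\|\mathrm{Cov}(e_2)\|\,\|M\|^2\,\mathbb E\|e_1\|^2\le\frac C{nQ}\cdot\frac1{n\epsilon^2}.$$
The remainder contributes at most $C(n\epsilon^2)^{-3}$ to the mean squared error. This is at most $C/(n^2\epsilon^2Q)$, since $Q\le Q^2\le n\epsilon^4$. The implementation error $O(n^{-3})$ is negligible. ∎

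### A.5 Proof of Theorem 2

We use the standard Laplace, exponential and composition theorems (Dwork & Roth, 2014). Changing one label changes the counts by at most $2Q$ in $\ell_1$, and the label vector by two. Each of the two releases in Algorithm 1 is therefore $\epsilon'$-DP. A label takes part in $4l$ releases, and all later messages are post-processing. The signs cost $4lQ$ bits per sample, and Appendix A.3 accounts for the rest.

(i) Given the transcript, Lemma 1 shows that one label changes each output by at most $C/n$. Run MIDAS with budget $\epsilon/2$ and $Q=1$, add $\mathrm{Lap}(C/(n\epsilon))$ to each coordinate, and apply Theorem 1.

(ii) We first extend $F$ holomorphically. Fix $x^0\in[1,2]^l$, with solution $y^0$ and Hessian $H^0$, and note that $\|y^0\|\le1$. For complex $x$ with $\|x-x^0\|_\infty\le r$, consider
$$y\mapsto y-(H^0)^{-1}\big(\nabla\Psi(y)+\Lambda(x)y-\mu\big)$$
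on the complex ball $\|y-y^0\|\le r_1$. The function $\psi$ is holomorphic near $[-1,1]$. For small $r_1$, this map therefore has derivative of norm at most $Cr_1+r$, and it moves $y^0$ by at most $r$. For small constants $r\le r_1/2$, it is a $\frac12$-contraction of the ball. Its fixed point is a uniform limit of holomorphic iterates and equals $y^*(x)$ for real $x$. Hence $F$ has a holomorphic extension, bounded by $C$, to a fixed neighborhood of the box.

For such a function, Chebyshev interpolation with $D$ nodes has error $Ce^{-cD}$ and Lebesgue constant $O(\log D)$ in each coordinate (Trefethen, 2013, Theorems 8.2 and 15.2). With $D=\lceil C\log n\rceil$, tensor interpolation has error at most $1/n$ and Lebesgue constant $L\le(C\log D)^l$. By Theorem 1, the server's interpolant $\widetilde F$ satisfies
$$\mathbb E\|\widetilde F-F\|_\infty\le\frac1n+\frac{CLD^l}{n\epsilon}.$$
Given the transcript, its values have sensitivity at most $CL/n$. The exponential mechanism thus loses at most $CL\log n/(n\epsilon)$ in expectation. Restricting to the grid loses at most $C/n$, since $F$ is $C$-Lipschitz. The two budgets add up to $\epsilon$, and the $D^l$ evaluations cost $C\log^{l+2}n$ bits per sample. ∎

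## B COMPLETE PROOF OF THE LOWER BOUND

We use three standard properties of protocols, on a finite set of inputs.

- The density of the transcript factors as $f_\pi(\text{features})\,g_\pi(\text{labels})$, because each message depends on only one side's input and the preceding messages.
- Given the transcript and the labels, the server's output is independent of the features.
- For fixed labels, $I(\text{features};\Pi)\le nR$, because only the passive parties' messages contribute to the chain rule. This is our only use of the limit on bits.

### B.1 The Hard Distribution

Let $\delta\le1/4$ be a small absolute constant, chosen below, and let $\epsilon_0=\delta/200$. Put $k=\lceil R/\epsilon^2\rceil$ and $\rho=\delta/(\epsilon\sqrt n)$. From $1\le R\le n\epsilon^4$ we obtain
$$\rho\le\epsilon,\qquad k\rho^2\le2\delta^2,\qquad nR\le kn\epsilon^2.\tag{5}$$

Draw $V\in\{\pm1\}^k$ and $Z\in\{\pm1\}^{n\times k}$ uniformly and independently. We write $Z_i$ for a row and $Z^j$ for a column. Given $(V,Z)$, draw independent labels with
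$$\mathbb E[b_i\mid V,Z]=\tfrac14\sin(\rho\langle V,Z_i\rangle).$$
Obtain $A$ by flipping each entry of $Z$ independently with probability $1/4$. Party 1 receives $a_i=A_i/(8\sqrt k)$, and all other feature coordinates are zero. The validation set comes from an independent copy $(\bar V,\bar Z,\bar A,\bar b)$.

### B.2 Neither Side Learns the Hidden Vector

The first lemma adapts the argument of Hadar et al. (2019) to biased, private labels.

**Lemma 3.** *Let $v$ be a uniform sign. Given $v$, let $(z_i,b_i)$, $i\in[n]$, be independent pairs of signs with probabilities $\frac14(1+b_i(\beta_i+vr_iz_i))$, where $|\beta_i|\le\frac14$ and $|r_i|\le\rho\le\epsilon\le\frac14$. Suppose that $\Pi$ has density $f_\pi(z)g_\pi(b)$ given $(v,z,b)$ and is $\epsilon$-DP in $b$. Then, for an absolute constant $C$,*
$$\max\{I(v;\Pi,z),\,I(v;\Pi,b)\}\le C\rho^2\big(I(z;\Pi\mid b,v)+n\epsilon^2\big).$$

**Proof.** Fix $v$, and let $P$ be the resulting law. Let $P^0$ be the law obtained when $z$ and $b$ are independent with the same marginals. It does not depend on $v$, and under $P^0$ the vectors $z,b$ remain independent given $\Pi$. The chain rule for relative entropy gives
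$$I(z;b)=D(P_\Pi\|P^0_\Pi)+\mathbb ED(P_{z|\Pi}\|P^0_{z|\Pi})+\mathbb ED(P_{b|\Pi}\|P^0_{b|\Pi})+I(z;b\mid\Pi).$$
Put $W_i=(\Pi,z_{<i},b_{>i})$. By the chain rule again, $I(z;b\mid\Pi)\ge\sum_iI(z_i;b_i\mid W_i)$. Hence both $D(P_{\Pi z}\|P^0_{\Pi z})$ and $D(P_{\Pi b}\|P^0_{\Pi b})$ are at most
$$\sum_i\big[I(z_i;b_i)-I(z_i;b_i\mid W_i)\big].\tag{6}$$

When we condition on $W_i$, the sum over $z_{>i}$ involves only $f_\pi$, and the sum over $b_{<i}$ involves only $g_\pi$. The conditional $2\times2$ table of $(z_i,b_i)$ is therefore the original table with its rows and columns rescaled. Unless a marginal is degenerate, it has the same log odds ratio $\omega_i$, and $|\omega_i|\le8\rho$.

Let $\mathcal I(s,t,\omega)$ be the mutual information of the table with means $s,t$ and log odds ratio $\omega$. Set it to zero when a marginal is degenerate. For fixed marginals, $\omega$ increases with positive derivative in the one free cell and takes every real value. So $\mathcal I$ is smooth on $(-1,1)^2\times\mathbb R$. It is nonnegative and vanishes at $\omega=0$, so it equals $\omega^2$ times a smooth function. If $\ell_i$ is its differential in $(s,t)$ at $(0,\beta_i,\omega_i)$, then
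$$\mathcal I(0,\beta_i,\omega_i)+\ell_i(s,t-\beta_i)-\mathcal I(s,t,\omega_i)\le C\rho^2\big(s^2+(t-\beta_i)^2\big).$$
For $|s|,|t-\beta_i|\le\frac14$, this is Taylor's theorem on a compact set. Otherwise, it holds because $\mathcal I\ge0$ and the first two terms are $O(\rho^2)$.

Substitute $s_i=\mathbb E[z_i\mid W_i]$ and $t_i=\mathbb E[b_i\mid W_i]$. The linear term has mean zero, so (6) is at most $C\rho^2\sum_i\mathbb E[s_i^2+(t_i-\beta_i)^2]$.

Given $(z,b_{-i})$, observing $\Pi$ changes the log odds of $b_i$ by at most $\epsilon$, and thus its mean by at most $\epsilon/2$. Averaging gives $|t_i-\beta_i|\le\epsilon/2+\rho$. Also, $|\mathbb E[z_i\mid z_{<i},b]|\le2\rho$. Jensen's and Pinsker's inequalities then give
$$\mathbb Es_i^2\le\mathbb E\big(\mathbb E[z_i\mid\Pi,z_{<i},b]\big)^2\le4I(z_i;\Pi\mid z_{<i},b)+8\rho^2.$$
So (6) is at most $C\rho^2(I(z;\Pi\mid b)+n\epsilon^2)$. Finally, average over $v$. Mutual information with $v$ is at most the average divergence from any fixed reference law, here $P^0$. ∎

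**Lemma 4.** *Fix any validation set, and draw the training set from the hard distribution. Then, for an absolute constant $C$,*
$$\max\{I(V;\Pi,A),\,I(V;\Pi,b)\}\le C\delta^2k.$$
*The same holds with the two datasets interchanged.*

**Proof.** Averaging over $A$ given $Z$ preserves both the factorization and the privacy of the transcript. Given $(\Pi,Z)$, the matrix $A$ is independent of $V$, so $I(V;\Pi,A)\le I(V;\Pi,Z)$. Since $V_j$ is independent of $(V_{-j},Z^{-j})$,
$$I(V;\Pi,Z)\le\sum_jI(V_j;\Pi,Z^j\mid V_{-j},Z^{-j}),\qquad I(V;\Pi,b)\le\sum_jI(V_j;\Pi,b\mid V_{-j},Z^{-j}).$$
For signs $v,z$, we have $\sin(\theta+\rho vz)=\sin\theta\cos\rho+vz\cos\theta\sin\rho$. So Lemma 3 applies conditionally on $(V_{-j},Z^{-j})$, and both sums are at most
$$C\rho^2\Big(\sum_jI_j+kn\epsilon^2\Big),\qquad I_j=I(Z^j;\Pi\mid\mathcal G_j),\quad\mathcal G_j=(V,b,Z^{-j}).$$
By (5), it remains to show that $\sum_jI_j\le nR$. This is the purpose of the random flips.

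Condition on $\mathcal G_j$. The pairs $(Z_{ij},A_{ij})$ are independent over $i$, and $Z^j\to A^j\to\Pi$ is a Markov chain. If $Z_{ij}$ has mean $t$, its laws given $A_{ij}=1$ and $A_{ij}=-1$ have total variation distance
$$\frac{1-t^2}{2(1-t^2/4)}\le\frac12.$$
They therefore share a common component of mass $1/2$. Thus $Z^j$ can be sampled from $S$ and $(A_{ij})_{i\in S}$, where $S\subseteq[n]$ is an independent uniform subset. Since the $A_{ij}$ are independent, the chain rule gives
$$I_j\le\mathbb E_S\sum_{i\in S}I(A_{ij};\Pi\mid A_{<i,j},\mathcal G_j)=\tfrac12I(A^j;\Pi\mid\mathcal G_j)=\tfrac12\big(I_j+I(A^j;\Pi\mid V,b,Z)\big).$$
Hence $I_j\le I(A^j;\Pi\mid V,b,Z)$. The columns of $A$ are independent given $(V,b,Z)$, so
$$\sum_jI_j\le I(A;\Pi\mid V,b,Z)\le nR.\qquad∎$$

### B.3 Proof of Theorem 3

**Step 1: the hypergradient contains an inner product.** Direct calculation gives $\mathbb E[b_iA_i\mid V]=\tau V$, where $\tau=\frac18\sin\rho\cos^{k-1}\rho$. By (5), $\tau\ge\rho/10$. Put $\lambda=\tau/(8\sqrt k)$. The samples are independent given $V$, so
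$$\mathbb E\|\mu/\lambda-V\|^2\le\frac k{n\tau^2}\le\frac{100\epsilon^2k}{\delta^2}\le\frac k{400}.$$
Define $X=-x_1^2J_1/\lambda$ and $\bar X=\bar\mu/\lambda$. Equation (2) becomes
$$\partial_1F(x)=\frac{\lambda^2}{x_1^2}\langle X,\bar X\rangle+\phi,\qquad\phi=\langle J_1,\nabla\bar\Psi(y)\rangle.\tag{7}$$
Here $X$ depends only on $(A,b)$, $\bar X$ only on $(\bar A,\bar b)$, and $\phi$ only on $(A,b,\bar A)$.

Write $\nabla\Psi(y)=\widetilde Hy$ with $\widetilde H=\int_0^1\nabla^2\Psi(ty)\,dt$. Then
$$X=\big(I+\nabla^2\Psi(y)/x_1\big)^{-1}\big(I+\widetilde H/x_1\big)^{-1}\mu/\lambda.$$
Both Hessians lie between $0$ and $I/64$, so $\|X-\mu/\lambda\|\le\|\mu/\lambda\|/32$. Since $\frac1{20}+\frac1{32}\cdot\frac{21}{20}<\frac18$, we obtain
$$\mathbb E\|X-V\|^2\le k/64,\qquad\mathbb E\|\bar X-\bar V\|^2\le k/64.\tag{8}$$

**Step 2: conditioning separates the factors.** Let $W=(\Pi,b,\bar A)$, and let $\hat g$ be the server's estimate of $\partial_1F(x)$. The joint density is
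$$p(V,A,b)\,p(\bar V,\bar A,\bar b)\,f_\Pi(A,\bar A)\,g_\Pi(b,\bar b)\,p(\hat g\mid\Pi,b,\bar b).$$
Consequently, $(V,A)$ and $(\bar V,\bar b,\hat g)$ are independent given $W$. Moreover, the two datasets are independent, so
$$I(V;W)\le I(V;\Pi,b\mid\bar A,\bar b),\qquad I(\bar V;W)\le I(\bar V;\Pi,\bar A\mid A,b).$$
By Lemma 4, we can fix $\delta$ so that both are at most $k/512$.

**Step 3: a test function.** Define $\xi_j=V_j-\mathbb E[V_j\mid V_{<j},W]$, and define $\bar\xi_j$ likewise. Given $W$, the $\xi_j$ are centered and orthogonal, and
$$\mathbb E[\xi_j^2\mid W]=1-\mathbb E[(V_j-\xi_j)^2\mid W]\le1.$$
Pinsker's inequality and the chain rule give
$$\mathbb E\|V-\xi\|^2\le2I(V;W)\le k/256.\tag{9}$$
Let $B=\mathbb E[\xi X^\top\mid W]$ and $\bar B=\mathbb E[\bar\xi\bar X^\top\mid W]$. Orthogonality and Bessel's inequality give, respectively,
$$
\begin{aligned}
\|\mathbb E[\xi\xi^\top\mid W]-I\|_F^2&\le\mathbb E[\|V-\xi\|^2\mid W],\\
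\|\mathbb E[\xi(X-\xi)^\top\mid W]\|_F^2&\le\mathbb E[\|X-\xi\|^2\mid W].
\end{aligned}
$$
By (8) and (9), $(\mathbb E\|B-I\|_F^2)^{1/2}\le(\frac1{16}+\frac1{16}+\frac18)\sqrt k=\sqrt k/4$. The same holds for $\bar B$. Expanding around $I$ and using Cauchy–Schwarz,
$$\mathbb E\langle B,\bar B\rangle_F\ge k\Big(1-\frac14-\frac14-\frac1{16}\Big)=\frac{7k}{16}.$$

Now set $T=\langle\xi,\bar\xi\rangle$. The conditional independence in Step 2 implies
$$\mathbb ET^2\le k,\qquad\mathbb E[T\hat g]=\mathbb E[T\phi]=0,\qquad\mathbb E[T\langle X,\bar X\rangle]=\mathbb E\langle B,\bar B\rangle_F.$$
Here we may assume $\mathbb E\hat g^2<\infty$, since otherwise there is nothing to prove. By (7) and Cauchy–Schwarz,
$$\mathbb E(\partial_1F-\hat g)^2\ge\frac{\big(\mathbb E[T(\partial_1F-\hat g)]\big)^2}{k}\ge\frac{49}{256}\cdot\frac{\lambda^4k}{x_1^4}\ge\frac{c\rho^4}k\ge\frac{c'}{n^2\epsilon^2R}.$$
This bounds the average error under the hard distribution, so some dataset has at least this error. ∎
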